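# Joint Maximum Likelihood Is Inconsistent for Blind Ptychographic Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind ptychography is commonly solved by fitting the probe and the image together to Poisson counts. A larger scan adds data about the probe, but it adds unknown image pixels at the same rate. We ask whether the fitted probe converges to the true one as the scan grows at a fixed dose per frame. In general it does not. At every dose, the global minimizers of the Poisson and amplitude models asymptotically avoid an open dense set of probes, even when the diffraction pattern of the probe is supplied. For oversampled data and periodic images, we compute the leading bias. It is inversely proportional to the dose, persists as the scan grows, and is nonzero for almost every probe and image. Finally, for oversampled data we construct a moment estimator that recovers almost every probe at the parametric rate, however low the dose.

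**Key words.** Blind ptychography; Poisson noise; maximum likelihood; incidental parameters

**AMS subject classifications.** 49N45, 62F12, 78A46

## 1. Introduction

In ptychography a localized beam (the probe) is moved across a sample (the image), and photons are counted in the far field at each position. We use the following discrete setting.

Fix integers $1\le D<M\le Q$. The probe is $\omega\in\mathbb C^B$ with $B=\{0,\dots,M-1\}^2$. The image $u$ is a complex function on the torus $\mathbb Z_{ND}^2$, and the $J=N^2$ frames are indexed by $j\in\mathbb Z_N^2$. Frame $j$ sees the window $\mathcal S_ju(t)=u(Dj+\delta_j+t)$, $t\in B$. On the *square lattice* $\delta_j=0$. On the *random lattice* the offsets $\delta_j$ are known, independent and uniform in $\{-1,0,1\}^2$. For $i=(j,k)$ with $k\in\mathbb Z_Q^2$, put

$$
\mathcal A_i(\omega,u)=\mathcal F(\omega\circ\mathcal S_ju)(k),\qquad \mathcal F\psi(k)=\frac1Q\sum_{t\in B}\psi(t)\,\mathrm e^{-2\pi\mathrm ik\cdot t/Q},
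$$

where $\circ$ is the pointwise product. The map $\mathcal F$ is an isometry. The data are *oversampled* if $Q\ge2M-1$. A true pair $(\omega^\star,u^\star)$ and a dose $\eta^2$ produce independent counts

$$
f_i\sim\mathrm{Poisson}\big(\eta^2|\mathcal A_i(\omega^\star,u^\star)|^2\big).\tag{1.1}
$$

Chang, Enfedaque and Marchesini [5] take $Q=M$ and fit $(\omega,u)$ jointly to these counts under amplitude bounds. The probe has a fixed number of entries, and every frame measures it again. This suggests a question:

> With $\eta$ fixed and $J\to\infty$, does the fitted probe converge to $\omega^\star$, up to the usual ambiguities?

### 1.1. State-of-the-art results

**1.1.1. Ptychography.** For noiseless data, uniqueness and the ambiguities of lattice scans are studied in [3, 4, 8, 9]. Poisson likelihoods are used in [17], and [5] proves that ADMM converges to stationary points of the joint models.

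The statistical accuracy of such fits has mainly been studied numerically. Wei, Urbach and Coene [18] compute Cramér–Rao bounds for the image and observe a bias at low counts. Leidl et al. [14] compare loss functions at low dose. A recent protocol [7] calibrates the instrument on a separate high-dose scan. We know of no theorem on the consistency of the probe.

**1.1.2. Incidental parameters.** Neyman and Scott [16] showed that maximum likelihood can fail when the number of nuisance parameters grows with the data. Bias expansions are known for profile likelihoods [15], nonlinear functional relationships [1] and panel data [10].

These results treat a fixed nuisance dimension, or independent units with their own nuisance parameters. In ptychography the overlaps couple all pixels, and the objective is nonconvex. Slowly varying phases are weakly determined, and a large scan contains regions where no perturbation expansion is valid.

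### 1.2. Motivations and Contributions

The models of [5] are intended for large scans and are judged partly by the error of the probe. An error already present at the global minimizer cannot be removed by a better solver. Our contributions are as follows.

- At every dose, the minimizers of both models of [5] asymptotically avoid an open dense set of probes (Theorem 1). This holds for both metrics, both lattices, any overlap and any $Q\ge M$, provided the smoothing parameter is small.
- For oversampled square scans of periodic images, the probe error is the sum of a fluctuation of order $\eta^{-1}J^{-1/2}$ and a bias $b/\eta^2$ (Theorem 2). We give a formula for $b$ and prove that $b\ne0$ almost everywhere. No relation between $J$ and $\eta$ is assumed.
- For oversampled square scans, a ratio of factorial moments recovers almost every probe with error $O_P(J^{-1/2})$ at any fixed dose (Theorem 3).

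Section 2 recalls the models and their ambiguities. Section 3 proves inconsistency, section 4 computes the bias, and section 5 gives the consistent estimator. Section 6 concludes. Longer proofs are in the appendices.

## 2. Models and Ambiguities

For $\varepsilon\ge0$, and with $0\log0=0$, define

$$
\phi_\varepsilon(z;f)=\begin{cases}(f+\varepsilon)\log(|z|^2+\varepsilon)&\text{(Poisson metric, pIPM)},\\ 2\sqrt{(f+\varepsilon)(|z|^2+\varepsilon)}&\text{(amplitude metric, pAGM)},\end{cases}
$$

and $\mathcal G(z;f)=\sum_i\big(|z_i|^2-\phi_\varepsilon(z_i;f_i)\big)$. Up to constants, the models of [5] are

$$
\min_{\|\omega\|_\infty\le C_\omega,\ \|u\|_\infty\le C_u}\ \mathcal G\big(\eta\mathcal A(\omega,u);f\big)+\tau\,\mathcal G(\mathcal F\omega;\mathbf c^2).\tag{2.1}
$$

Model I has $\tau=0$. Model II has $\tau>0$, and $\mathbf c$ is the measured far-field amplitude of the probe. Model I with pIPM and $\varepsilon=0$ is exact maximum likelihood.

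We write $(\hat\omega,\hat u)$ for any global minimizer. In sections 3 and 5 the dose is fixed, so we absorb $\eta$ into $u$ and $C_u$. We write $\mathrm{Av}_\rho$ for the mean over the circle $|\zeta|=\rho$, and we repeatedly use that $\phi_\varepsilon$ is subharmonic in $z$.

Let $\mathbf e_1,\mathbf e_2$ be the unit vectors. Let $G$ be the group of nowhere vanishing functions $p$ on $\mathbb Z^2$ with

$$
p(x+D\mathbf e_\nu)=\mathrm e^{\mathrm i\vartheta_\nu}p(x),\qquad \vartheta_1,\vartheta_2\in\mathbb R.
$$

Regard $u$ as a function on $\mathbb Z^2$. The map $(\omega,u)\mapsto(p\omega,u/p)$ preserves the intensities of a square scan. It includes scaling, phase ramps and the periodic raster artifacts [8]. The Lie algebra $\mathfrak g$ of $G$ consists of the sums of a $D$-periodic function and an imaginary linear function.

If $\omega$ has no zero entry, let $[\omega]$ be the unique element of $G\omega$ that equals $1$ on $B_0=\{0,\dots,D-1\}^2$ and is positive at $D\mathbf e_1$ and $D\mathbf e_2$. All errors below are measured modulo $G$, so they are not raster artifacts.

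Sections 4 and 5 need a noiseless uniqueness lemma. A *block* is a $3\times3$ square of frames. We treat the conjugates of $\omega,u$ as independent variables $\omega^\sharp,u^\sharp$, and call a quadruple *physical* if they are the actual conjugates. Put

$$
\psi_j=\omega\circ\mathcal S_ju,\qquad\psi_j^\sharp=\omega^\sharp\circ\mathcal S_ju^\sharp,\qquad\lambda_{j,k}=\mathcal F\psi_j(k)\,\mathcal F\psi_j^\sharp(-k).
$$

With $\bar t=(M-1,M-1)-t$, define the polynomials $\Psi_j(x)=\sum_t\psi_j(t)x^t$ and $\Psi_j^\sharp(x)=\sum_t\psi_j^\sharp(t)x^{\bar t}$. A quadruple is *irreducible* if it has no zero entry and, for each $j$, these two polynomials are irreducible and not proportional.

**Lemma 2.1 (Identifiability).** *Consider an oversampled square scan and images of period $LD$ in both directions, with $L\ge3$.*

*(i) There is a nonempty Zariski-open set of irreducible quadruples, called general, with the following property. Any quadruple, periodic or not, with the same $\lambda$ on a block coincides there with*
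$$\big(p\omega,\ p^\sharp\omega^\sharp,\ cu/p,\ u^\sharp/(cp^\sharp)\big),$$
*where $p(x+D\mathbf e_\nu)=m_\nu p(x)$ and $p^\sharp(x+D\mathbf e_\nu)=p^\sharp(x)/m_\nu$ for nonzero constants $c,m_1,m_2$. If both quadruples are physical, then $p\in G$ and $|c|=1$.*

*(ii) Let a physical pair be irreducible. Suppose that the intensities of $(\omega\mathrm e^{sh},u\mathrm e^{s\xi})$ on a block have zero derivative at $s=0$. Then $h$ extends to some $\tilde h\in\mathfrak g$, and $\xi+\tilde h$ is an imaginary constant on the windows of the block.*

Almost every physical pair is general. The lemma is a variant of known results: it combines factorization [11], the three-frame relation of [4] and the raster argument of [8]. Appendix A proves the form that we need.

## 3. Inconsistency at Every Dose

A large scan contains every finite pattern of counts with positive frequency. We exhibit a pattern that decouples from the rest of the data and puts a concave crease into the objective, as a function of the probe. The remaining data cannot remove this crease.

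For $x\in\mathbb Z^2$, let $W_\omega(x)=\sum_{t\in B,\ t\equiv x}|\omega(t)|^2$, with congruence modulo $D$. If $W_\omega>0$, set $\gamma=\omega/\sqrt{W_\omega}$ on $B$ and $\gamma=0$ elsewhere. Put

$$
\Xi_d(k)=\sum_t\gamma(t+Dd)\overline{\gamma(t)}\,\mathrm e^{-2\pi\mathrm ik\cdot t/Q},\qquad q=\Big\lfloor\frac{M-1}D\Big\rfloor .
$$

Two windows without offsets meet exactly when $\|j-j'\|_\infty\le q$. With $\Xi=\Xi_{(q,0)}$, define

$$
\varphi(\omega)=\arg\Big(\Xi(\mathbf e_2)\,\Xi(-\mathbf e_2)\,\overline{\Xi(0)}^{\,2}\Big).\tag{3.1}
$$

**Definition 1.** A probe is *regular* if its entries have distinct nonzero moduli, the five numbers $\Xi(0),\Xi(\pm\mathbf e_2),\Xi_{(q,\pm q)}(0)$ are nonzero, and $\mathrm d\varphi\ne0$. It is *resonant* if, in addition, $\ell\varphi(\omega)\equiv\pi\pmod{2\pi}$ for some integer $\ell\ge1$.

**Lemma 3.1.** *Resonant probes are dense in $\mathbb C^B$.*

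*Proof.* The $\Xi_d(k)$ are real analytic on the connected dense open set $\{W_\omega>0\}$. The numbers $\Xi_{(q,\pm q)}(0)$ are positive at $\omega\equiv1$.

Next take $\omega=1$ on $\{t_1<qD\}$, $\omega(qD,0)=1$, $\omega(qD,1)=\zeta$, and $\omega=0$ elsewhere. Then $\Xi(k)$ is a positive multiple of $1+w\,\mathrm e^{-2\pi\mathrm ik_2/Q}$, where $w$ takes all small complex values as $\zeta$ varies. Hence

$$
\varphi=\arg\frac{1+2w\cos(2\pi/Q)+w^2}{(1+w)^2},
$$

which is not constant. By analyticity, the regular probes form a dense open set. On this set $\varphi$ is an open map, and the angles $(2m+1)\pi/\ell$ are dense. ∎

The *ring* of order $\ell$ is the cyclic sequence of $n=4\ell+4$ frames $j_1,\dots,j_n$ given by $q$ times

$$
(0,0),\ (1,1),\dots,(2\ell+1,1),\ (2\ell+2,0),\ (2\ell+1,-1),\dots,(1,-1).
$$

Frame $j_m$ records a single photon, at detector pixel $k_m$. We take $k_m=\mathbf e_2$ in the frames $q(2,1),q(4,1),\dots,q(2\ell,1)$, and $k_m=0$ otherwise. Only consecutive windows of the ring meet.

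For $v$ defined on the union of these windows, put $(T_\omega v)_m=\mathcal F(\gamma\circ\mathcal S_{j_m}v)(k_m)$ and

$$
\mathcal L_\varepsilon(\omega,v)=\sum_m\phi_\varepsilon\big((T_\omega v)_m;1\big)-\|v\|^2,\qquad V_\varepsilon(\omega)=\max_v\mathcal L_\varepsilon(\omega,v).
$$

The substitution $v\mapsto v|p|/p$ shows that $V_\varepsilon$ is $G$-invariant. It is also jointly continuous on $\{W_\omega>0\}\times\{0\le\varepsilon\le1\}$, because $\exp\mathcal L_\varepsilon$ is continuous and tends to zero uniformly as $\|v\|\to\infty$.

**Lemma 3.2 (Crease).** *(i) Every maximizer of $\mathcal L_0(\omega,\cdot)$ satisfies $\|v\|_\infty\le2\sqrt{\mathrm e}$.*

*(ii) Let $\omega_0$ be resonant. There are $\ell\ge1$, $c_1>0$ and congruent pixels $t_*,t^*$ with $|\omega_0(t_*)|<|\omega_0(t^*)|$ such that, for all small $\rho>0$,*
$$
\mathrm{Av}_\rho V_0(\omega_0^\zeta)\ge V_0(\omega_0)+c_1\rho .\tag{3.2}
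$$
*Here $\omega^\zeta$ denotes $\omega$ with the entry at $t_*$ multiplied by $1+\zeta$.*

The proof is in Appendix B. At resonance the optimal phase can wind around the ring in either direction. This is the mechanism behind the energy cusp of a superconducting ring at half a flux quantum [6].

**Assumption 1 (Bounded dose).** Let $\lambda_{j,k}$ be the mean count at pixel $k$ of frame $j$ when $\delta_j=0$. Then

$$
\frac1J\sum_j\Big(\sum_k\lambda_{j,k}+|\log\lambda_{j,0}|+|\log\lambda_{j,\mathbf e_2}|\Big)\le\Lambda .
$$

Call a probe *bright* if $C_u^2\min W_\omega\ge16$. For the value $C_u=10^8$ used in [5], this means $\min W_\omega\ge1.6\times10^{-15}$.

**Theorem 1.** *Fix a metric and the constants $D,M,Q,C_\omega,C_u,\Lambda,\tau_0$. For every resonant probe there are a $G$-invariant open neighborhood $U$ and constants $c,\varepsilon_0>0$ with the following property.*

*Let $J$ be large, let the lattice be square or random, and let the true pair satisfy Assumption 1. With probability at least $1-\mathrm e^{-cJ}$, for all $0\le\varepsilon\le\varepsilon_0$, all $0\le\tau\le\tau_0J$ and all $\mathbf c$, no global minimizer of (2.1) has a bright probe in $U$.*

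*For Model I on the square lattice with $C_\omega C_u\ge4$, the word "bright" can be deleted.*

The proof is in Appendix C.

**Remark 3.1.** By Lemma 3.1, the union of the sets $U$ is open and dense. It depends on the true pair only through $\Lambda$. A true probe in this union is not recovered as $J\to\infty$, even modulo $G$. Resonant probes are missed at every dose.

Suppose, for example, that the image pixels are independent with a common bounded density on a disc. Then Assumption 1 holds almost surely for large $J$, with $\Lambda$ locally bounded in $\omega^\star\ne0$. For such images both models are inconsistent, at each dose, for an open dense set of true probes.

## 4. Bias Analysis

Theorem 1 rests on rare events, so it does not give the true size of the error. We now determine that size at high dose. We first define the bias, then linearize the global minimizer, and finally expand its optimality condition to second order.

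**Assumption 2.** The scan is square and oversampled. The image $u^\star$ has a fixed period $LD$, with $L\ge3$ dividing $N$. The true pair is general, all amplitudes $a_i=|\mathcal A_i(\omega^\star,u^\star)|$ are positive, $\|\omega^\star\|_\infty\le C_\omega$, and $\|u^\star\|_\infty<C_u$.

Almost every feasible pair of that period satisfies this assumption. The minimization (2.1) is still over all images.

For $h\in\mathbb C^B$ and a complex field $\xi$, put $\alpha_i(h,\xi)=|\mathcal A_i(\omega^\star\mathrm e^h,u^\star\mathrm e^\xi)|$. Define real-linear maps $H,X$ and quadratic forms $\mathcal C_i$ by

$$
\alpha_i(h,\xi)^2=a_i^2+2a_i(Hh+X\xi)_i+\mathcal C_i(h,\xi)+\text{higher order terms}.
$$

Explicitly, with $\psi_j=\omega^\star\circ\mathcal S_ju^\star$,

$$
\mathcal C_{j,k}(0,\xi)=\frac1{2Q^2}\sum_{t,t'}\psi_j(t)\overline{\psi_j(t')}\,\mathrm e^{-2\pi\mathrm ik\cdot(t-t')/Q}\Big(\xi(Dj+t)+\overline{\xi(Dj+t')}\Big)^2 .\tag{4.1}
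$$

All these quantities depend on $\xi$ only through $\nabla\xi:=(\Re\xi,\partial_1\Im\xi,\partial_2\Im\xi)$, where $\partial_\nu$ is a forward difference. The real vector space

$$
E=\{h\in\mathbb C^B:\ h|_{B_0}=0,\ \Im h(D\mathbf e_1)=\Im h(D\mathbf e_2)=0\}
$$

is a complement of $\mathfrak g|_B$. Lemma 2.1(ii) therefore gives, on every block,

$$
\|h\|+\|\nabla\xi\|_{\rm block}\le C\|Hh+X\xi\|_{\rm block},\qquad h\in E.\tag{4.2}
$$

Summing over blocks gives $\|\nabla\xi\|\le C\|X\xi\|$ on the torus, uniformly in $J$.

Write $\langle\!\langle s,s'\rangle\!\rangle=J^{-1}\sum_is_is_i'$. Let $\mathcal P$ be the space of sums of an $LD$-periodic function and an imaginary linear function. Let $s_h$ be the element of $Hh+X\mathcal P$ of least norm. Then $s_h=0$ for $h\in\mathfrak g|_B$, and

$$
\mathcal I(h,h')=\langle\!\langle s_h,s_{h'}\rangle\!\rangle
$$

is positive definite on $E$, by (4.2). It does not depend on $J$.

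On the torus, let $X^+$ be the pseudoinverse of $X$, let $P=XX^+$, and let $\mathbf n$ be a standard real Gaussian vector. Put $\chi=0$ for pIPM and $\chi=1$ for pAGM. Define $\kappa$, and then $b\in E$, by

$$
\kappa_i=\lim_{J\to\infty}\Big(\mathbb E\,\mathcal C_i(0,X^+\mathbf n)+\chi(1-P_{ii})\Big),\qquad \mathcal I(h,b)=-\tfrac18\langle\!\langle s_h,\kappa/a\rangle\!\rangle\quad\forall h\in E.\tag{4.3}
$$

**Lemma 4.1 (Nonzero bias).** *The limits in (4.3) exist. For either metric and any $L\ge3$, we have $b\ne0$ for almost every pair with image period $LD$.*

The proof is in Appendix D. It also shows that, for a sharply peaked probe and a constant image, $b$ exaggerates the modulus of the probe one scan step from the peak.

For the rest of this section $\varepsilon\ge0$ is fixed, and $J,\eta\to\infty$ at arbitrary relative rates. A quantity is *negligible* if it is $o_P(J/\eta^2)$, uniformly over the minimizers. Put

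$$
g_i=\frac{f_i/\eta^2-a_i^2}{2a_i},\qquad r_i=|\mathcal A_i(\hat\omega,\hat u)|-a_i .
$$

The $g_i$ are independent, with mean zero and variance $1/(4\eta^2)$.

**Lemma 4.2 (Linearization).** *For Model I under Assumption 2, $\|r-Pg\|^2$ and $\sum_i|r_i|^3$ are negligible.*

The proof is in Appendix E.

**Theorem 2.** *For Model I with either metric, under Assumption 2, every global minimizer satisfies*
$$
\log\frac{[\hat\omega]}{[\omega^\star]}=\frac{Z}{2\eta\sqrt J}+\frac b{\eta^2}+o_P(\eta^{-2})\qquad\text{as }\min(J,\eta)\to\infty,\tag{4.4}
$$
*where the random vector $Z\in E$ has mean zero and covariance $\mathcal I^{-1}$. In particular, for almost every such pair and every sufficiently large fixed $\eta$, $[\hat\omega]$ does not converge in probability to $[\omega^\star]$ as $J\to\infty$.*

The proof is in Appendix F. Thus additional frames stop improving the probe once $J\gg\eta^2$.

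## 5. A Consistent Estimator

We now show that the data do contain the missing information. The idea is to eliminate the image algebraically and then correct the resulting equations for noise, as in adjusted least squares [13]. Mixture likelihoods [12] are another classical remedy for incidental parameters.

Let the scan be square and oversampled. For $t=t_0+D(n_1,n_2)\in B$ with $t_0\in B_0$, define

$$
\iota_t=\frac{\omega(t)}{\omega(t_0)}\prod_{\nu=1}^2\Big(\frac{\omega(0)}{\omega(D\mathbf e_\nu)}\Big)^{n_\nu},\qquad \iota'_\nu=\frac{\omega(D\mathbf e_\nu)\,\omega^\sharp(D\mathbf e_\nu)}{\omega(0)\,\omega^\sharp(0)} .
$$

Let $\iota$ be the vector of all these numbers. For a physical probe,

$$
[\omega](t)=\iota_t\,|\iota_1'|^{n_1/2}|\iota_2'|^{n_2/2}.\tag{5.1}
$$

**Lemma 5.1.** *Let $\lambda\in\mathbb C^{9Q^2}$ be the intensities on one block. There are a polynomial $F_0$ and a vector of polynomials $F$, depending only on $D,M,Q$, such that $F_0(\lambda)$ does not vanish identically on quadruples and $F(\lambda)=F_0(\lambda)\,\iota$ wherever $\iota$ is defined.*

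*Proof.* Apply Lemma 2.1(i) with $LD\ge M+2D$, so that the image values on a block are unconstrained. The transformations in that lemma preserve $\iota$. Hence $\lambda$ determines $\iota$ for general quadruples.

The closure of the image of $(\lambda,\iota)$ therefore projects dominantly, and injectively on a dense open set, to the closure of the image of $\lambda$. In characteristic zero such a map of irreducible varieties is birational. So $\iota$ is a rational function of $\lambda$, and we clear denominators. ∎

For a polynomial $A$, let $\bar A$ have the conjugate coefficients. Let $A^\flat$ be obtained by replacing each power $\lambda_i^m$ with $f_i(f_i-1)\cdots(f_i-m+1)$. For independent Poisson counts, $\mathbb EA^\flat(f)=A(\lambda)$. Let $f^{(j)}$ and $\lambda^{(j)}$ be the counts and their means on the block centered at $j$. Define

$$
\tilde\iota=\frac{\sum_j(F\bar F_0)^\flat(f^{(j)})}{\sum_j(F_0\bar F_0)^\flat(f^{(j)})},\tag{5.2}
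$$

and obtain $\tilde\omega$ from $\tilde\iota$ by (5.1).

**Theorem 3.** *Let $\omega^\star$ have no zero entry, let the images be uniformly bounded, and suppose that*
$$
\liminf_{J\to\infty}\frac1J\sum_j|F_0(\lambda^{(j)})|^2>0.\tag{5.3}
$$
*Then $\tilde\omega=[\omega^\star]+O_P(J^{-1/2})$.*

*For every probe outside a proper real algebraic set, (5.3) holds whenever no weak limit point of the empirical distributions of the image blocks is singular with respect to Lebesgue measure. It also holds for almost every periodic pair with $LD\ge M+2D$.*

*Proof.* The summands in (5.2) have bounded variances, and each is independent of all but boundedly many others. So both sums have variance $O(J)$. By Lemma 5.1 their means are $\iota\sum_j|F_0(\lambda^{(j)})|^2$ and $\sum_j|F_0(\lambda^{(j)})|^2$. Chebyshev's inequality and (5.3) give $\tilde\iota=\iota+O_P(J^{-1/2})$, and (5.1) is smooth near $\iota$.

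Physical quadruples are Zariski dense, so $F_0(\lambda)$ is a nonzero polynomial in the real and imaginary parts of $(\omega,u)$. This proves the periodic case. For $\omega^\star$ outside a proper real algebraic set, it remains a nonzero polynomial in $u$, and its zero set is Lebesgue null. Then $|F_0|^2$ has positive integral against every nonsingular measure, and weak compactness gives (5.3). ∎

Take the random images of Remark 3.1, any dose, and an oversampled square scan. On an open dense set of probes, (5.2) is then consistent while exact joint maximum likelihood is not.

## 6. Conclusions

Enlarging the scan does not, in general, make the jointly fitted probe converge. In the setting of Theorem 2, its error levels off at a value inversely proportional to the dose. Theorem 3 shows that this floor comes from the estimator.

The results have limits. Theorem 1 concerns an open dense set, not almost every probe, and its threshold $\varepsilon_0$ depends on the probe and the dose. Theorems 2 and 3 assume oversampled square scans, and Theorem 2 also assumes a periodic true image. The polynomials in (5.2) come from elimination and may have high degree. We have not implemented this estimator, and finding a practical one remains open.

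## References

[1] Y. Amemiya and W. A. Fuller, *Estimation for the nonlinear functional relationship*, Ann. Statist., 16 (1988).

[2] K. Ball, *The complex plank problem*, Bull. London Math. Soc., 33 (2001).

[3] T. Bendory, D. Edidin and Y. C. Eldar, *Blind phaseless short-time Fourier transform recovery*, IEEE Trans. Inform. Theory, 66 (2020).

[4] T. Bendory, C.-Y. Cheng and D. Edidin, *Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform*, arXiv:2112.02836.

[5] H. Chang, P. Enfedaque and S. Marchesini, *Blind ptychographic phase retrieval via convergent alternating direction method of multipliers*, SIAM J. Imaging Sci., 12 (2019); arXiv:1808.05802.

[6] N. Byers and C. N. Yang, *Theoretical considerations concerning quantized magnetic flux in superconducting cylinders*, Phys. Rev. Lett., 7 (1961).

[7] R. Duraiswami and Y. Zhang, *4D-TEMPO: Differentiable 4D-STEM ptychography via fast physics optimizers*, arXiv:2611.24776.

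[8] A. Fannjiang, *Raster grid pathology and the cure*, arXiv:1810.00852.

[9] A. Fannjiang and P. Chen, *Blind ptychography: uniqueness and ambiguities*, arXiv:1806.02674.

[10] J. Hahn and W. Newey, *Jackknife and analytical bias reduction for nonlinear panel models*, Econometrica, 72 (2004).

[11] M. H. Hayes, *The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform*, IEEE Trans. Acoust. Speech Signal Process., 30 (1982).

[12] J. Kiefer and J. Wolfowitz, *Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters*, Ann. Math. Statist., 27 (1956).

[13] A. Kukush, I. Markovsky and S. Van Huffel, *Consistent estimation in an implicit quadratic measurement error model*, Comput. Statist. Data Anal., 47 (2004).

[14] M. L. Leidl, B. Diederichs, C. Sachse and K. Müller-Caspary, *Influence of loss function and electron dose on ptychography of 2D materials using the Wirtinger flow*, Micron, 185 (2024), 103688.

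[15] P. McCullagh and R. Tibshirani, *A simple method for the adjustment of profile likelihoods*, J. Roy. Statist. Soc. B, 52 (1990).

[16] J. Neyman and E. L. Scott, *Consistent estimates based on partially consistent observations*, Econometrica, 16 (1948).

[17] P. Thibault and M. Guizar-Sicairos, *Maximum-likelihood refinement for coherent diffractive imaging*, New J. Phys., 14 (2012), 063004.

[18] X. Wei, H. P. Urbach and W. M. J. Coene, *Cramér–Rao lower bound and maximum-likelihood estimation in ptychography with Poisson noise*, Phys. Rev. A, 102 (2020), 043516.

## Appendix A. Proof of Lemma 2.1

Products of nonconstant polynomials of bidegrees $(a,a')$ and $(M-1-a,M-1-a')$ form an algebraic family of codimension at least $a(M-1-a')+a'(M-1-a)>0$. Since $\omega$ and $\omega^\sharp$ are free, the irreducible quadruples form a nonempty Zariski-open set.

(i) Since $Q\ge2M-1$, the values $\lambda_{j,k}$ determine $\Psi_j\Psi_j^\sharp$. By unique factorization and the degree bounds, a second quadruple has the same two factors, up to reciprocal constants and a possible swap.

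Put $\mu_j=\psi_j\circ\psi_j^\sharp$, and use primes for the second quadruple. Then $\mu_j'(t)=\mu_j(\pi_jt)$, where $\pi_jt=\bar t$ if the factors are swapped and $\pi_jt=t$ otherwise. For three consecutive frames in a direction $\mathbf e$, every quadruple satisfies

$$
\mu'_{j-\mathbf e}(D\mathbf e)\,\mu'_{j+\mathbf e}(0)=\mu'_j(D\mathbf e)\,\mu'_j(0).
$$

Substituting gives an equality of two monomials in the entries of $\omega\omega^\sharp$ and $uu^\sharp$.

Suppose that this equality is a formal identity. Comparing the coordinate orthogonal to $\mathbf e$ in the probe factors shows that the three maps $\pi$ agree. If all three are reflections, the image factors force $\{-2,1\}=\{-1,0\}$ modulo $L$, which is impossible for $L\ge3$. So every pattern containing a swap imposes a nontrivial polynomial condition. We call an irreducible quadruple general if it satisfies none of these finitely many conditions.

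For a general quadruple we thus have $\psi_j'=c_j\psi_j$ and $\psi_j'^\sharp=\psi_j^\sharp/c_j$. With $p=\omega'/\omega$ and $s=u'/u$, this reads $p(t)s(Dj+t)=c_j$. Hence

$$
p(t+D\mathbf e_\nu)/p(t)=c_j/c_{j+\mathbf e_\nu}
$$

whenever both sides are defined, so both equal a constant $m_\nu$. Extending $p$ by this rule makes $ps$ constant. The same argument applies to the $\sharp$ variables, with $1/c_j$ in place of $c_j$. In the physical case $|c_j|=1$, so $|m_\nu|=|c|=1$.

(ii) We have $\dot\Psi_j\Psi_j^\sharp+\Psi_j\dot\Psi_j^\sharp=0$. Coprimality and degrees give $\dot\Psi_j=c_j\Psi_j$, with $c_j+\bar c_j=0$. Thus $h(t)+\xi(Dj+t)=c_j$, and the previous argument applies additively. ∎

## Appendix B. Proof of Lemma 3.2

Write $T=T_\omega$, $K=TT^*$ and $\sigma=D/Q$. The matrix $K$ is cyclically tridiagonal, with

$$
K_{mm}=\sigma^2,\qquad K_{m,m+1}=Q^{-2}\,\Xi_{j_{m+1}-j_m}(k_m-k_{m+1}).
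$$

Here we used $k_m\cdot(j_{m+1}-j_m)=0$. Since $\Xi_{-d}(0)=\overline{\Xi_d(0)}$, a regular probe satisfies

$$
\arg\prod_mK_{m,m+1}=\ell\varphi(\omega).\tag{B.1}
$$

(i) Let $v$ be a maximizer and $z=Tv$. Compare $v$ with $v+\zeta T^*\mathbf 1_m/\sigma$, where $\mathbf 1_m$ is the $m$th coordinate vector. Averaging, and using subharmonicity for the other terms, gives

$$
\mathrm{Av}_\rho\,\phi_0(z_m+\sigma\zeta;1)\le\phi_0(z_m;1)+\rho^2 .
$$

For pAGM, small $\rho$ shows that $z_m\ne0$. For pIPM, $\rho=1$ gives $|z_m|\ge\sigma/\sqrt{\mathrm e}$.

Stationarity now gives $v=T^*c$ and $z=Kc$, with $c_m=z_m/|z_m|$ for pAGM and $c_m=1/\bar z_m$ for pIPM. (The latter equations also occur in the complex plank problem [2].) For pIPM we obtain $|c_m|\le\sqrt{\mathrm e}/\sigma$, and then $|z_m|\le3\sigma\sqrt{\mathrm e}$. In both cases

$$
\max|c_m|\le\sqrt{\mathrm e}\,Q/D,\qquad\max|c_m|\le3\mathrm e\min|c_m|.\tag{B.2}
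$$

Each pixel lies in at most two ring windows, and $|\gamma|\le1$. Hence $\|v\|_\infty\le2\max|c_m|/Q\le2\sqrt{\mathrm e}$.

(ii) Take $\omega=\omega_0$. The number $\min_m|K_{m,m+1}|$ is positive and independent of $\ell$. Replacing $\ell$ by a large odd multiple, we arrange that

$$
\ell\varphi\equiv\pi,\qquad n-1>9\mathrm e^2\sigma^2/\min_m|K_{m,m+1}|.\tag{B.3}
$$

Put $\tilde K_{mm'}=\bar c_mK_{mm'}c_{m'}$ and $w_m=\tilde K_{m,m+1}$. The row sums of $\tilde K$ are $\mu_m=\bar c_mz_m>0$. Therefore $\Im w_m$ is a constant $I$.

*The constant $I$ is nonzero.* Suppose that $I=0$. Then $\tilde K$ is real symmetric, and $\prod w_m<0$ by (B.1). Relabel cyclically so that $w_n<0$.

For a real vector $\theta$, compare $v$ with $T^*(c\circ(1+\mathrm is\theta))$. This multiplies $|z_m|^2$ by $1+s^2(\tilde K\theta)_m^2/\mu_m^2$ and adds $s^2\theta^T\tilde K\theta$ to $\|v\|^2$. For either metric, maximality at order $s^2$ gives

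$$
\sum_m(\tilde K\theta)_m^2/\mu_m\le\theta^T\tilde K\theta .
$$

The left side is at least $2\theta^T\tilde K\theta-\sum\mu_m\theta_m^2$. Hence

$$
0\le\sum_m\mu_m\theta_m^2-\theta^T\tilde K\theta=\sum_mw_m(\theta_m-\theta_{m+1})^2 .
$$

Taking $\theta_m=m$ gives $(n-1)|w_n|\le\max|w_m|$. This contradicts (B.2) and (B.3).

*A second maximizer.* The product in (B.1) is real, so there is a diagonal unitary matrix $O$ with $O^*KO=\bar K$. Put $c'=O\bar c$ and $v'=T^*c'$. Then $Tv'=O\bar z$ and $\|v'\|=\|v\|$. So $v'$ is also a maximizer, with multipliers $c'$ and with $w_m'=\bar w_m$.

At fixed $v$, the differential of $\mathcal L_0$ in $\omega$ is

$$
2\Re(c^*\,\mathrm dT\,v)=c^*\,\mathrm dK\,c=2\sum_m\Re w_m\ \mathrm d\log|K_{m,m+1}|-2I\ell\,\mathrm d\varphi .
$$

The differentials at $v$ and $v'$ therefore differ by $4I\ell\,\mathrm d\varphi\ne0$.

The function $\varphi$ is unchanged when all entries in one residue class are multiplied by a nonzero complex constant. So $\mathrm d\varphi$ is nonzero on some complex coordinate $t_*$ that does not have the largest modulus in its class. Let $t^*$ be the coordinate that does. Testing with $v$ and $v'$ gives

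$$
V_0(\omega_0^\zeta)\ge V_0(\omega_0)+\max\{l(\zeta),l'(\zeta)\}-O(|\zeta|^2)
$$

for two different real-linear forms $l,l'$. The circle mean of the maximum is $\frac12\mathrm{Av}_\rho|l-l'|$, a positive multiple of $\rho$. This proves (3.2). ∎

## Appendix C. Proof of Theorem 1

Take $\ell,t_*,t^*,c_1$ from Lemma 3.2.

*Rings are frequent.* Say that a ring *occurs at $j$* if two conditions hold for the frames within distance $q+1$ of the ring translated by $j$. First, all their offsets vanish. Second, they contain the $n$ prescribed photons and no others.

The negative logarithm of the probability of this event is at most a constant plus the sum, over these frames, of the summands in Assumption 1. By Jensen's inequality, the number $n_0$ of occurrences has mean at least $2p_0J$, for a constant $p_0>0$. Frames are independent, and each affects boundedly many occurrences. The bounded differences inequality gives

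$$
\mathbb P(n_0\ge p_0J)\ge1-\mathrm e^{-cJ}.
$$

We work on this event. If the windows of two occurring rings meet, then the rings share a frame, and by connectedness they coincide. So for large $N$ the occurrences occupy disjoint sets of pixels. Let $\mathcal Z$ be their union.

*Rings decouple.* By Parseval's identity, $\|\mathcal A(\omega,u)\|^2$ is diagonal in $u$, with weight $W_\omega$ on $\mathcal Z$. The frames meeting $\mathcal Z$ contain no photons other than those of the rings. Also $\phi_\varepsilon(z;0)\to0$ uniformly on bounded sets as $\varepsilon\to0$. On the feasible set, the objective (2.1) therefore equals

$$
\mathcal R(\omega,u|_{\mathcal Z^c})-\sum_{\rm rings}\mathcal L_\varepsilon\big(\omega,\sqrt{W_\omega}\,u\big)+n_0\,o(1),\tag{C.1}
$$

where $o(1)\to0$ uniformly as $\varepsilon\to0$. The term $\mathcal R$ collects the diagonal terms off $\mathcal Z$, the terms $-\phi_\varepsilon$ of the frames missing $\mathcal Z$, and the Model II penalty. It is finite at a minimizer. By subharmonicity,

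$$
\mathrm{Av}_\rho\mathcal R(\hat\omega^\zeta,\hat u|_{\mathcal Z^c})\le\mathcal R(\hat\omega,\hat u|_{\mathcal Z^c})+C_1J\rho^2,\qquad C_1=C_\omega^2(C_u^2+\tau_0).\tag{C.2}
$$

*Comparison.* Fix $\rho\le1/8$ so small that (3.2) holds, that $C_1\rho^2/p_0<c_1\rho/2$, and that $\omega_0$ satisfies

$$
(1+\rho)|\omega(t_*)|<|\omega(t^*)|.\tag{C.3}
$$

Suppose that $\hat\omega$ is bright and satisfies (C.3). For $|\zeta|=\rho$ the probe $\hat\omega^\zeta$ is feasible. Keep $\hat u$ off $\mathcal Z$. On each ring replace it by $v/\sqrt{W_{\hat\omega^\zeta}}$, where $v$ maximizes $\mathcal L_0(\hat\omega^\zeta,\cdot)$. This image is feasible by Lemma 3.2(i), because $2\sqrt{\mathrm e}/(1-\rho)<4$.

We have $\phi_\varepsilon(z;1)\ge\phi_0(z;1)-o(1)$ uniformly in $z$. Minimality, (C.1) and (C.2) now give

$$
\mathrm{Av}_\rho V_0(\hat\omega^\zeta)-V_\varepsilon(\hat\omega)\le C_1\rho^2/p_0+o(1).\tag{C.4}
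$$

By (3.2) and continuity, there are a neighborhood $U_0$ of $\omega_0$ and an $\varepsilon_0>0$ such that, on $U_0$ and for $\varepsilon\le\varepsilon_0$, (C.3) holds and (C.4) fails. Both conditions are $G$-invariant, so $U=GU_0$ has the required property.

Finally, consider Model I on the square lattice, with $\hat\omega\in U$. Choose a positive $D$-periodic $p\ge1$ that raises the largest modulus in each residue class to $C_\omega$. Then $(p\hat\omega,\hat u/p)$ is also a minimizer, and its probe lies in $U$. This probe is bright when $C_\omega C_u\ge4$, which we have just excluded. ∎

## Appendix D. Proof of Lemma 4.1

Let $\Omega$ be the open set of irreducible physical pairs with image period $LD$ and all $a_i>0$. The estimate (4.2) holds at each point of $\Omega$.

The complement of $\Omega$ consists of proper complex algebraic sets and the sets where $\Psi_j\propto\Psi_j^\sharp$. The latter have real codimension $M^2-1\ge3$. So $\Omega$ is connected and has full measure.

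*Existence and analyticity.* On each window, recover $\xi$ modulo an imaginary constant by summing $\nabla\xi$ along fixed paths inside the window. This writes $X=Y\nabla$, where $Y$ is periodic, has finite range, and is real analytic in the true pair. Let $\Pi$ be the orthogonal projector onto the range of $\nabla$ on the torus. The covariance of $\nabla X^+\mathbf n$ is

$$
\Gamma=\Pi\,(\Pi Y^TY\Pi+\mathrm{Id}-\Pi)^{-1}\,\Pi,\qquad\text{and}\qquad P=Y\Gamma Y^T .
$$

Take the Fourier transform over translations by $LD\mathbb Z^2$. These operators become matrices of fixed size, depending on a frequency $\theta$. The matrix $\Pi(\theta)$ is independent of the true pair. It is continuous for $\theta\ne0$, since $\nabla(\theta)$ is then injective. By (4.2), the inverse above is bounded uniformly in $\theta$.

Each fixed entry of $\Gamma$ is thus a Riemann sum of a bounded function that is continuous away from one point, so it converges. A Neumann series, uniform in $\theta$, shows that the limit is real analytic on $\Omega$. The kernel of $X|_{\mathcal P}$ is constant on $\Omega$, so $s_h$ is analytic too. Hence $b$ is analytic, and it suffices to find one point of $\Omega$ with $b\ne0$.

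*An example.* Take $u^\star\equiv1$, $\omega^\star(0)=1$, and $\beta\le|\omega^\star(t)|\le2\beta$ for $t\ne0$, with the pair in $\Omega$. Let $\beta\to0$. Everything is invariant under a shift by one frame, so we regard $H$ as a map into one frame. We have $(X\xi)_j=H\mathcal S_j\xi$ and $\mathcal F\omega^\star=Q^{-1}+O(\beta)$.

Oversampling gives $B\cap(-B)=\{0\}$ modulo $Q$. Hence $\|\Re\mathcal F\psi\|^2\ge\frac12\|\psi\|^2$ whenever $\psi(0)$ is real. Applying this to $\psi=\omega^\star\circ(h-\mathrm i\Im h(0))$ gives

$$
\|Hh\|\asymp|\Re h(0)|+\beta\sum_{t\ne0}|h(t)-\mathrm i\Im h(0)|.\tag{D.1}
$$

Let $\xi=X^+\mathbf n$ and $\Theta(t,t')=\lim_J\mathbb E\big(\xi(t)+\overline{\xi(t')}\big)^2$. Since $\mathbb E\|(X\xi)_j\|^2\le Q^2$, (D.1) gives

$$
\mathbb E(\Re\xi(Dj))^2=O(1),\qquad\Theta(0,0)=O(1),\qquad\Theta(t,t')=O(\beta^{-2}).
$$

Consider $l(\xi)=\Im\xi(D\mathbf e_1)-\Im\xi(0)$. Let $\xi'$ equal $\mathrm i$ at $D\mathbf e_1$ and $0$ elsewhere. Then $\|X\xi'\|=O(\beta)$ and $l(X^+X\xi')=l(\xi')=1$. So $\mathbb E\,l(\xi)^2=\|lX^+\|^2\ge c\beta^{-2}$, and

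$$
\Re\Theta(D\mathbf e_1,0)\le O(1)-c\beta^{-2}.\tag{D.2}
$$

In (4.1), only the terms with exactly one of $t,t'$ equal to $0$ can have unbounded expectation. With $h_1(t)=\Theta(t,0)$, this gives $\kappa/a=Hh_1+O(1)$ for either metric.

The equation for $b$ in (4.3) holds for all $h\in\mathbb C^B$, because $s$ vanishes on $\mathfrak g|_B$. Taking $h=8b+h_1$ yields $\|s_h\|=O(1)$ on a frame. By translation invariance, $s_h=H(h+\tilde h|_B)$ for some $\tilde h\in\mathfrak g$. Since $\Re\tilde h(D\mathbf e_1)=\Re\tilde h(0)$, (D.1) gives

$$
\Re h(D\mathbf e_1)-\Re h(0)=O(\beta^{-1}).
$$

By (D.2), $8b(D\mathbf e_1)\ge c\beta^{-2}-O(\beta^{-1})$, which is positive for small $\beta$. ∎

## Appendix E. Proof of Lemma 4.2

Put $y_i=\sqrt{f_i}/\eta$ and $\tilde g=y-a$. Then $|\tilde g|\le2|g|$ and $g-\tilde g=\tilde g^2/(2a)$. By Rosenthal's inequality, a sum $\sum c_ig_i$ with $\|c\|=O(1)$ has $m$th absolute moment $O(\eta^{-m})$ for each fixed $m$.

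Write $x_\varepsilon=(x^2+\varepsilon/\eta^2)^{1/2}$. Model I minimizes $\sum_i\mathcal D(|\mathcal A_i(\omega,u)|,y_i)$, where

$$
\mathcal D(\alpha,y)=\tfrac12(\alpha_\varepsilon^2-y_\varepsilon^2)-y_\varepsilon^2\log\frac{\alpha_\varepsilon}{y_\varepsilon}\quad\text{(pIPM)},\qquad\mathcal D(\alpha,y)=(\alpha_\varepsilon-y_\varepsilon)^2\quad\text{(pAGM)}.
$$

With $d=y-\alpha$, the inequality $\log x\le x-1$ gives

$$
\mathcal D\ge\tfrac12(\alpha_\varepsilon-y_\varepsilon)^2\ge\tfrac13d^2-\varepsilon\eta^{-2}.\tag{E.1}
$$

For $\alpha,y$ in a compact subset of $(0,\infty)$,

$$
\mathcal D=d^2\big(1+O(|d|+\eta^{-2})\big),\qquad\alpha\,\partial_\alpha\mathcal D=\alpha^2-y^2+\chi d^2+O(|d|\eta^{-2}).\tag{E.2}
$$

From now on $\mathcal D_i$ and $d_i=\tilde g_i-r_i$ denote the values at the minimizer.

*Step 1: local stability.* Let $R_j$ be the norm of $r$ on the block centered at $j$. There is $c_0>0$ such that the following holds when $R_j\le c_0$.

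The vector $\hat h=\log([\hat\omega]/[\omega^\star])\in E$ is defined. Normalize the pair by the element of $G$ that turns $\hat\omega$ into $\omega^\star\mathrm e^{\hat h}$. Then, on the windows of the block,

$$
\hat u=\mathrm e^{\mathrm i\theta_j}u^\star\mathrm e^{\xi_j},\qquad\Im\xi_j(Dj)=0,\qquad\|\hat h\|+\|\xi_j\|\le CR_j.\tag{E.3}
$$

To see this, note that the feasible pairs on a block form a compact set, and that there are finitely many types of block. By Lemma 2.1(i), any limit of feasible pairs with $R_j\to0$ is equivalent to the true pair on the block. The normalization is continuous at such a limit, so $(\hat h,\xi_j)\to0$. Taylor's formula and (4.2) then give the linear bound.

*Step 2: bracketing.* Fix a large integer $S$. Partition the frames into rectangular boxes with sides between $S$ and $2S$. We use Dirichlet–Neumann bracketing, with two orthogonal projectors:

- $P_{\rm in}$ projects onto the vectors $X\xi$, where $\xi$ is supported on pixels seen by only one box.
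- $P_{\rm out}$ projects onto the vectors of the form $Hh+X\xi$ on each box, with $h,\xi$ chosen separately for each box.

Both act box by box, and $P_{\rm in}\le P\le P_{\rm out}$. Their ranks differ by $O(S)$ per box. Therefore

$$
\mathbb E\|(P_{\rm out}-P_{\rm in})g\|^2\le CJ/(S\eta^2).\tag{E.4}
$$

The constant in (E.4) is independent of $S$. The constants in Steps 3 and 4 may depend on $S$.

*Step 3: upper bound.* Call a box *tame* if $|g_i|\le\eta^{-1/2}$ throughout it. On each tame box choose $\xi$, supported on the pixels seen only by that box, with $X\xi=P_{\rm in}g$ there and $\|\xi\|\le C\|g\|_{\rm box}$. Put $\xi=0$ elsewhere. The pair $(\omega^\star,u^\star\mathrm e^\xi)$ is feasible for large $\eta$.

By (E.2), a tame box costs $\|g-P_{\rm in}g\|_{\rm box}^2+O(\|g\|_{\rm box}^3+\eta^{-3})$. Any other box costs at most $C\|g\|_{\rm box}^2\le C\eta^{1/2}\|g\|_{\rm box}^3$. Hence

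$$
\sum_i\mathcal D_i\le\|g-P_{\rm in}g\|^2+O_P(J\eta^{-5/2}).\tag{E.5}
$$

By (E.1), both $\|d\|^2$ and $\|r\|^2$ are $O_P(J/\eta^2)$.

*Step 4: lower bound.* Put $z=g-P_{\rm out}g$. If $\|r\|_{\rm box}$ is small, the representations (E.3) can be joined across the box. This gives $\|r-P_{\rm out}r\|_{\rm box}\le C\|r\|_{\rm box}^2$. The left side is also at most $\|r\|_{\rm box}$, so it is always at most $C\|r\|_{\rm box}^{3/2}$. By Hölder's inequality,

$$
|\langle z,r\rangle|\le C\Big(\sum_{\rm boxes}\|g\|_{\rm box}^4\Big)^{1/4}\|r\|^{3/2}=O_P(J\eta^{-5/2}).
$$

Thus $\langle z,d\rangle=\|z\|^2+O_P(J\eta^{-5/2})$. By (E.2) and (E.1) respectively,

$$
\mathcal D_i-2z_id_i+z_i^2\ge\tfrac14(d_i-z_i)^2-\begin{cases}C\eta^{-1/2}d_i^2&\text{if }|d_i|,|\tilde g_i|\le\eta^{-1/2},\\ C(z_i^2+\eta^{-2})&\text{otherwise.}\end{cases}
$$

The second case occurs for $O_P(J/\eta)$ indices, and $\sum z_i^4=O_P(J\eta^{-4})$. By Cauchy–Schwarz, all error terms sum to $O_P(J\eta^{-5/2})$. Summing over $i$ and using (E.5), we obtain

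$$
\tfrac14\|d-z\|^2\le\|(P_{\rm out}-P_{\rm in})g\|^2+O_P(J\eta^{-5/2}).
$$

Now $d-z=P_{\rm out}g-r+(\tilde g-g)$, and $\|\tilde g-g\|^2=O_P(J\eta^{-4})$. Also $\|(P_{\rm out}-P)g\|\le\|(P_{\rm out}-P_{\rm in})g\|$. Since $S$ is arbitrary, (E.4) shows that $\|r-Pg\|^2$ is negligible.

Finally, the amplitude bounds make $r$ uniformly bounded. So $|r_i|^3\le8|(Pg)_i|^3+C|r_i-(Pg)_i|^2$, and $\sum|r_i|^3$ is negligible. ∎

## Appendix F. Proof of Theorem 2

We keep the notation of Appendix E and decrease $c_0$ when necessary. Call frame $j$ *good* if $R_j\le c_0$ and $|\tilde g_{j,k}|\le c_0$ for all $k$. By Lemma 4.2, the number $n_{\rm bad}$ of other frames is negligible. In particular, most frames are good with probability tending to one. We normalize the minimizer as in (E.3).

Put $\xi^0=X^+g$. On the block of a good frame,

$$
H\hat h+X(\xi_j-\xi^0)=r-Pg+O(R_j^2).
$$

By (4.2) and Lemma 4.2,

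$$
J\|\hat h\|^2+\sum_{j\ \rm good}\|\nabla\xi_j-\nabla\xi^0\|_{\rm block}^2\quad\text{is negligible.}\tag{F.1}
$$

*Step 1: an admissible variation.* Fix $h\in E$ and write $s=s_h$. Moving the linear phase from the image to the probe, we have $s=Hh'+X\xi'$ with $\xi'$ periodic.

Modulo positive periodic elements of $G$, the amplitude bounds say exactly that $|\omega(t)u(x)|\le C_\omega C_u$ for all $t\equiv x$. Call a pixel $x$ *saturated* if equality holds for the minimizer and some such $t$. By (E.3), no good window contains a saturated pixel.

Let $\xi''=-\|h'\|_\infty$ at saturated pixels and $\xi''=\xi'$ elsewhere. The pair $(\hat\omega\mathrm e^{\beta h'},\hat u\mathrm e^{\beta\xi''})$ is admissible for small $\beta\ge0$. Write $\alpha_i$ for its amplitudes, and use a dot for the right derivative at $\beta=0$. Minimality gives

$$
\sum_i\partial_\alpha\mathcal D_i\ \dot\alpha_i\ge0,\qquad\text{with }|\dot\alpha_i|\le C.\tag{F.2}
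$$

*Step 2: bad frames.* Let $\Sigma_j$ be the sum of $y_{i,\varepsilon}^2$ over the frames whose windows meet window $j$. We claim that, for $i=(j,k)$,

$$
|\partial_\alpha\mathcal D_i|\le C(1+\Sigma_j).\tag{F.3}
$$

This is immediate for pAGM. For pIPM we must bound $y_{i,\varepsilon}^2/\alpha_{i,\varepsilon}$ when $y_{i,\varepsilon}>0$.

Vary the value $\zeta=u(x)$ at one pixel of window $j$. The entries of the normalized probe are bounded above and below in modulus. So $\hat\zeta=\hat u(x)$ maximizes, on a disc $|\zeta|\le\rho_0$ with $\rho_0\asymp1$, a function

$$
\Phi(\zeta)=\sum_{i'}y_{i',\varepsilon}^2\log\big(|\zeta-\zeta_{i'}|^2+\varepsilon_{i'}\big)-W_{\hat\omega}(x)|\zeta|^2,\qquad\varepsilon_{i'}\ge0 .
$$

The sum runs over the detector pixels of the frames containing $x$. Moreover $\varrho:=(|\hat\zeta-\zeta_i|^2+\varepsilon_i)^{1/2}\asymp\alpha_{i,\varepsilon}$.

Outside the disc, the logarithmic sum minus $\sum y_{i',\varepsilon}^2\log|\zeta|^2$ is subharmonic and bounded above. The maximum principle gives

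$$
\Phi(\zeta)\le\Phi(\hat\zeta)+2\Sigma_j\log^+(|\zeta|/\rho_0)\qquad\text{for all }\zeta\in\mathbb C .
$$

Average over the circle of radius $2\varrho$ about $\hat\zeta$. The $i$th logarithm increases by at least $\log4$, and the others do not decrease. Hence

$$
y_{i,\varepsilon}^2\log4\le4W_{\hat\omega}(x)\varrho^2+4\Sigma_j\varrho/\rho_0 .
$$

Since $\varrho=O(1)$, this proves (F.3).

We have $y_{i,\varepsilon}^2\le C(1+|g_i|^3)$. The bad frames therefore contribute $O(n_{\rm bad}+\sum|g_i|^3)$ to (F.2), which is negligible.

*Step 3: expansion on good frames.* On a good frame,

$$
\dot\alpha_i/\alpha_i=s_i/a_i+\mathcal M_i(\hat h,\xi_j)+O(R_j^2).
$$

Here $\mathcal M_i$ is a deterministic linear form, periodic in $j$, which depends on $\xi_j$ only through $\nabla\xi_j$ on the window. Put $\Delta_i=(H\hat h+X\xi_j-g)_i$. By (E.2), the $i$th term of (F.2) is

$$
2s_i\Delta_i+\frac{s_i}{a_i}\Big(\mathcal C_i(\hat h,\xi_j)+\chi\Delta_i^2\Big)+2a_i\Delta_i\,\mathcal M_i(\hat h,\xi_j)+O\big(R_j^3+|g_i|^3+\eta^{-3}\big).\tag{F.4}
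$$

The remainders have a negligible sum.

*Step 4: the quadratic terms.* By (F.1) and Cauchy–Schwarz, we may replace $(\hat h,\xi_j)$ by $(0,\xi^0)$ in the second and third terms of (F.4), with negligible total error. Then $\Delta$ becomes $Pg-g$.

The operator $\nabla X^+$ is bounded uniformly in $J$, so the entries of $\nabla\xi^0$ have fourth moments $O(\eta^{-4})$. We may therefore also extend these sums to the bad frames, again with negligible error.

The resulting sums are quadratic forms in $g$ of bounded operator norm. They differ from their means by $O_P(\sqrt J/\eta^2)$, which is negligible. The third term has mean zero, because $Pg-g$ and $X^+g$ are uncorrelated. By (4.3), the sum of the second terms has mean

$$
\frac J{4\eta^2}\big(\langle\!\langle s,\kappa/a\rangle\!\rangle+o(1)\big).
$$

*Step 5: the linear term.* The local logarithms $\xi_j$ need not join into a global one, because $\hat u$ may have phase vortices. We show that nevertheless

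$$
\sum_{j\ \rm good}\sum_ks_{j,k}(X\xi_j)_{j,k}=O(n_{\rm bad}).\tag{F.5}
$$

Define $w=\nabla\xi_j$ on the pixels and edges inside good windows, and $w=0$ elsewhere. This is a well-defined bounded field on the torus: its nonzero entries are $\log|\hat u/u^\star|$ and principal values of phase differences. With $Y$ as in Appendix D, the left side of (F.5) is $\langle Y^Ts,w\rangle+O(n_{\rm bad})$.

The periodic field $Y^Ts$ is orthogonal to $\nabla\mathcal P$. So its pixel component vanishes, and its edge component is a divergence-free flow with mean zero. Such a flow is the rotated gradient of an $LD$-periodic function on unit squares, which is bounded independently of $J$.

Summation by parts now bounds $|\langle Y^Ts,w\rangle|$ by $C\sum|\operatorname{curl}w|$. Every unit square lies in some window, since $D<M$, and the curl vanishes on the squares in good windows. This proves (F.5).

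Since $\langle\!\langle s,H\hat h\rangle\!\rangle=\mathcal I(h,\hat h)$, the first terms of (F.4) sum to $2J\,\mathcal I(h,\hat h)-2\langle s,g\rangle$, up to a negligible error.

*Conclusion.* Applying (F.2) to both $h$ and $-h$ gives

$$
\mathcal I(h,\hat h)=\frac{\langle s_h,g\rangle}J-\frac1{8\eta^2}\langle\!\langle s_h,\kappa/a\rangle\!\rangle+o_P(\eta^{-2}).
$$

Let $h$ run through a basis of $E$, and define $Z\in E$ by $\mathcal I(h,Z)=2\eta\langle s_h,g\rangle/\sqrt J$. Then $Z$ has mean zero and covariance $\mathcal I^{-1}$, and (4.4) follows.

The expansion holds along every sequence with $J,\eta\to\infty$. So if $b\ne0$, every sufficiently large fixed $\eta$ satisfies

$$
\liminf_{J\to\infty}\ \mathbb P\Big(\|\hat h\|\ge\frac{\|b\|}{2\eta^2}\Big)\ge\frac12 .
$$

Lemma 4.1 completes the proof. ∎
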